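# Tame Perturbations and the Length of Projection Methods for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential, simultaneous and string-averaging projection methods that repeat a fixed sweep through the sets of a multiple-sets split feasibility problem in Euclidean space. For arbitrary closed convex sets, feasible or not, we prove that the path through the end-of-sweep iterates is never longer than a constant times the distance between its endpoints. The constant depends only on the dimension, the length of the strings and a bound, smaller than 2, on the relaxation. We then perturb the sets. If the perturbed convex sets are taken in monotone order from one-parameter families that are semialgebraic, or definable in an o-minimal structure, then every bounded sequence of iterates has finite length and converges, however slowly the perturbations vanish. For such families the summability condition of the perturbed projection method is therefore unnecessary whenever the iterates are bounded. The proofs use a three-point inequality that survives composition, and need no objective function that decreases along the iterates.

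## 1 Introduction

### 1.1 The multiple-sets split feasibility problem

Let $C_1,\dots,C_t\subseteq\mathbb R^n$ and $Q_1,\dots,Q_r\subseteq\mathbb R^m$ be nonempty closed convex sets and let $A$ be an $m\times n$ matrix. The *multiple-sets split feasibility problem* (MSSFP), constrained by a further nonempty closed convex set $\Omega$, is to

$$\text{find } x\in\Omega\cap\bigcap_{i=1}^t C_i \ \text{ with }\ Ax\in\bigcap_{j=1}^r Q_j. \tag{1}$$

It was introduced in [15] as an extension of the two-sets problem of [13, 11]. In radiation therapy planning [12] its constraints may be incompatible. One then minimizes over $\Omega$ the proximity function

$$p(x)=\tfrac12\sum_i\alpha_i\operatorname{dist}^2(x,C_i)+\tfrac12\sum_j\beta_j\operatorname{dist}^2(Ax,Q_j) \tag{2}$$

by iterating $N=P_\Omega(I-s\nabla p)$. Here $P$ denotes orthogonal projection, $0<s<2/L$, $L=\sum_i\alpha_i+\lambda\sum_j\beta_j$ and $\lambda=\|A\|^2$.

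Censor, Motova and Segal [16], extending work of Zhao and Yang [28], replace the sets at step $k$ by approximations. This gives operators $N_k$ and the iteration $x^{k+1}=(1-\varepsilon_k)x^k+\varepsilon_kN_k(x^k)$. Their convergence result [16, Theorem 15] assumes that the distances from the approximating sets to the true ones are summable with weights $\varepsilon_k$, which ensures that

$$\sum_{k}\varepsilon_kD_\rho(N_k,N)<\infty\ \text{ for all }\rho>0,\qquad D_\rho(N_k,N):=\sup_{\|x\|\le\rho}\|N_k(x)-N(x)\|. \tag{3}$$

See also Xu [27], who studies sequential algorithms for the MSSFP as well.

Summability excludes very simple approximations. For example, the generalized mean dose constraints

$$Q(\tau)=\Big\{y\in\mathbb R^m \;\Big|\; \tfrac1m\textstyle\sum_l|y_l|^\tau\le1\Big\},\qquad\tau\ge1, \tag{4}$$

are supersets of the cube $[-1,1]^m$ and converge to it. However, $Q(\tau)$ contains a point at distance at least $(\log m)/\tau$ from the cube. For $m\ge2$ and constant $\varepsilon_k$, the choice $\tau=k+1$ is already too slow.

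In this paper we replace summability by a structural hypothesis, and we strengthen convergence to *finite length*, that is, $\sum_k\|x^{k+1}-x^k\|<\infty$. We treat all *sweep operators* $T$ (Definition 1). They include $N$, a cycle of projections, and block-iterative and string-averaging steps with fixed weights and relaxation below 2. We prove the following.

(i) For arbitrary closed convex sets in Euclidean space, the iterates of a sweep operator satisfy

$$\sum_{k=i}^{j-1}\|x^{k+1}-x^k\|\le K\|x^j-x^i\|\quad\text{for all } i<j, \tag{5}$$

where $K$ depends only on $n$, the length of the strings and the bound on the relaxation (Theorem 12). If $T$ has a fixed point, the iterates have finite length, and this remains true under perturbations that are summable as in (3) (Theorem 14).

(ii) Suppose that the perturbed convex sets come from *tame* one-parameter families, such as semialgebraic families or (4), and that the parameter increases to infinity at any speed. Then every bounded sequence of iterates has finite length. Its limit is a fixed point of $T$ if $\sum_k\varepsilon_k=\infty$. Boundedness is automatic when the fixed point set of $T$ is nonempty and bounded (Theorem 17).

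In Section 2 we show that sweep operators satisfy a three-point inequality. In Section 3 we derive a general length estimate from it. Sections 4 and 5 apply the estimate to the unperturbed and the perturbed method. The Appendix gives examples that delimit the results.

### 1.2 Projection methods and the length of their paths

A sequence that is Fejér monotone with respect to a set with nonempty interior has finite length [7, Proposition 5.10]. Such an interior is assumed in the Appendix of [16]. Finite length also follows from linear convergence, which holds under regularity conditions [6], and it is known for regular families of subspaces [23]. For feasible semialgebraic problems, cyclic projections have polynomial convergence rates [9], but such rates do not by themselves bound the length.

Two general theories give finite length without regularity conditions. One is the theory of self-contracted curves [24, 18]. Böhm and Daniilidis [8] applied it to the proximal gradient method, to averaged projections and to alternating projections onto two convex sets. The other rests on the Kurdyka–Łojasiewicz inequality [1, 26]. Both have been applied to projection methods through a function that decreases along the iterates. This route meets an obstruction for three or more sets: by a theorem of Baillon, Combettes and Cominetti [4], the limit cycles of periodic projections have no variational characterization. To our knowledge, finite length has not been established even for unperturbed cyclic projections onto three arbitrary convex sets. We refer to [17] for a review of the infeasible case.

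For time-dependent convex problems, Attouch, Cabot and Czarnecki [2] obtain convergence from summability conditions, or from hypotheses that single out the limit. De Bernardi and Miglierina [20] dispense with summability for a regular pair of sets, and conclude that the distance from the iterates to the best approximation sets tends to zero.

We borrow three ideas. Our three-point inequality is a discrete analogue of angle-boundedness for monotone operators [10, 5]. Its linear counterpart is the Stolz-domain property of products of orthogonal projections [21, 3]. Bounding a length by averaging support functions is the method of Manselli and Pucci [24], also used in [18]. That a bounded tame moving set travels a finite distance is the principle behind the work of Daniilidis and Drusvyatskiy [19]; we prove the version we need in Lemma 16.

## 2 Sweep operators for the MSSFP

Write $C_0:=\Omega$, and fix a number $\ell\in[1,2)$ and an integer $h\ge1$.

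**Definition 1** *A **block operator** is an operator*

$$B=I+\sum_{i=0}^t\alpha_i(P_{C_i}-I)+\sum_{j=1}^r\beta_jA^T(P_{Q_j}-I)A \tag{6}$$

*with $\alpha_i,\beta_j\ge0$ and $\sum_i\alpha_i+\lambda\sum_j\beta_j\le\ell$. A **sweep operator** is a finite convex combination of compositions of at most $h$ block operators, each with its own weights.*

Projections and relaxed projections are block operators. The operator $N$ is a sweep operator with $h=2$ and $\ell=\max\{1,sL\}$, and its fixed points are the minimizers of $p$ over $\Omega$. Other examples are $P_{C_t}\cdots P_{C_1}$ and the string-averaging operators of [14]. We denote the fixed point set of $T$ by $\operatorname{Fix}T$.

**Definition 2** *Let $\sigma\ge2$. An operator $T:\mathbb R^n\to\mathbb R^n$ is **$\sigma$-sectorial** if, for every $y$, the centered operator $S(u):=T(y+u)-T(y)$ satisfies*

$$\|S(u)-w\|^2+\sigma^{-1}\|S(u)-u\|^2\le\|u-w\|^2+\sigma\big(\|w\|^2-\|S(w)\|^2\big)\quad\text{for all }u,w. \tag{7}$$

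Taking $w=0$ gives

$$\|S(u)\|^2+\sigma^{-1}\|S(u)-u\|^2\le\|u\|^2. \tag{8}$$

Thus $T$ is averaged, and in particular nonexpansive. The last bracket in (7) is therefore nonnegative, so (7) remains valid when $\sigma$ is increased.

**Lemma 3** *Let $f$ be convex with an $\ell$-Lipschitz gradient and put $\nu:=2/\ell-1\in(0,1]$. Then $I-\nabla f$ is $(2/\nu^2)$-sectorial.*

**Proof.** Centering at $y$ replaces $f$ by $f(y+\cdot)-\langle\nabla f(y),\cdot\rangle$. We may thus assume that $S=I-\nabla f$ and $\nabla f(0)=0$. Put $a=\nabla f(u)$, $b=\nabla f(w)$ and

$$E:=\|w\|^2-\|S(w)\|^2=2\langle b,w\rangle-\|b\|^2.$$

By [25, Theorem 2.1.5], for all $x,x'$,

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla f(x')-\nabla f(x)\|^2.$$

Adding this for $(x,x')=(0,w),(w,0)$ gives $E\ge\nu\|b\|^2$. Adding it for $(0,u),(u,w),(w,0)$ gives

$$2\langle a,w-u\rangle\le2\langle b,w\rangle-(1+\nu)\big(\|a\|^2+\|b\|^2-\langle a,b\rangle\big).$$

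Since $(1+\nu)\langle a,b\rangle\le2\|a\|\|b\|\le\frac\nu2\|a\|^2+\frac2\nu\|b\|^2$, it follows that

$$\begin{aligned}\|S(u)-w\|^2-\|u-w\|^2&=\|a\|^2+2\langle a,w-u\rangle\\&\le E+\Big(\frac2\nu-\nu\Big)\|b\|^2-\frac\nu2\|a\|^2\le\frac{2}{\nu^2}E-\frac{\nu^2}2\|a\|^2.\end{aligned}$$

This is (7). ■

**Lemma 4** *A convex combination of $\sigma$-sectorial operators is $\sigma$-sectorial. A composition of $h$ of them is $h^2\sigma^2$-sectorial.*

**Proof.** The left-hand side of (7) is convex in $S(u)$ and the right-hand side is concave in $S(w)$. This proves the first assertion.

For the second, we may assume $h\ge2$. The centered composition is $S_h\cdots S_1$, where $S_i$ is the $i$-th factor centered at the image of $y$ under the preceding factors. Put $u_0=u$, $w_0=w$, $u_i=S_i(u_{i-1})$, $w_i=S_i(w_{i-1})$ and

$$a_i=u_i-u_{i-1},\qquad E_i=\|w_{i-1}\|^2-\|w_i\|^2,\qquad E=\sum_iE_i=\|w\|^2-\|w_h\|^2.$$

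By (8), $\|w_i-w_{i-1}\|^2\le\sigma E_i$, whence $\|w_{i-1}-w\|^2\le(i-1)\sigma E$. Applying (7) to $S_i$ at $(u_{i-1},w_{i-1})$, we obtain

$$\begin{aligned}\|u_i-w\|^2-\|u_{i-1}-w\|^2&=\|u_i-w_{i-1}\|^2-\|u_{i-1}-w_{i-1}\|^2+2\langle a_i,w_{i-1}-w\rangle\\&\le\sigma E_i-\frac{\|a_i\|^2}{2\sigma}+2(i-1)\sigma^2E.\end{aligned}$$

Summing over $i$ and using $\|u_h-u\|^2\le h\sum_i\|a_i\|^2$ yields

$$\|u_h-w\|^2+\frac{\|u_h-u\|^2}{2h\sigma}\le\|u-w\|^2+\big(\sigma+h(h-1)\sigma^2\big)E.$$

Both $2h\sigma$ and $\sigma+h(h-1)\sigma^2$ are at most $h^2\sigma^2$. ■

**Corollary 5** *Every sweep operator is $\sigma$-sectorial with*

$$\sigma=4h^2\Big(\frac{\ell}{2-\ell}\Big)^4. \tag{9}$$

**Proof.** A block operator equals $I-\nabla f$, where $f$ is a convex function of the form (2) whose gradient is $\ell$-Lipschitz. Apply Lemmas 3 and 4. ■

## 3 A length estimate for sectorial operators

The operators in this section need not have fixed points. The first lemma supplies two local substitutes for a fixed point. We write $\mathbb B(a,\gamma)$ for the closed ball with center $a$ and radius $\gamma$, and $[x,y]$ for a line segment.

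**Lemma 6** *Let $T$ be $\sigma$-sectorial and let $D\subseteq\mathbb B(a,\gamma)$ be nonempty and compact. There exist $z\in\mathbb B(a,2\gamma)$ and $q\in D$ such that both $y=z$ and $y=z':=(q+\sigma z)/(1+\sigma)$ satisfy*

$$\|x^+-y\|\le\|x-y\|\quad\text{whenever } x,x^+\in D\text{ and }x^+\in[x,T(x)]. \tag{10}$$

**Proof.** By Brouwer's theorem, $P_{\mathbb B(a,2\gamma)}T$ has a fixed point $z$. Put $b:=z-T(z)$. Then $\langle b,v-z\rangle\ge0$ for all $v\in\mathbb B(a,2\gamma)$. For $x^+\in D$ this ball contains $\mathbb B(x^+,\gamma)$, so

$$\langle b,x^+-z\rangle\ge\gamma\|b\|. \tag{11}$$

Let $E(x):=\|x-z\|^2-\|T(x)-T(z)\|^2\ge0$ and let $q$ minimize $E$ over $D$. The definition of $E$, and (7) centered at $z$, give

$$\|T(x)+b-z\|^2=\|x-z\|^2-E(x),\qquad\|T(x)+b-q\|^2\le\|x-q\|^2+\sigma E(q).$$

Let $x$ and $x^+=(1-\varepsilon)x+\varepsilon T(x)$ lie in $D$, with $\varepsilon\in[0,1]$. Since $x^++\varepsilon b=(1-\varepsilon)x+\varepsilon(T(x)+b)$ and $E(q)\le E(x)$, convexity gives

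$$\|x^++\varepsilon b-z\|^2\le\|x-z\|^2-\varepsilon E(x),\qquad\|x^++\varepsilon b-q\|^2\le\|x-q\|^2+\varepsilon\sigma E(x).$$

Expand the left-hand sides. Using (11) in the first inequality, and $\|x^+-q\|\le2\gamma\le\sigma\gamma$ in the second, we get

$$\begin{aligned}\|x^+-z\|^2&\le\|x-z\|^2-\varepsilon\big(E(x)+2\gamma\|b\|\big),\\\|x^+-q\|^2&\le\|x-q\|^2+\sigma\varepsilon\big(E(x)+2\gamma\|b\|\big).\end{aligned}$$

The first line proves (10) for $z$. Adding $\sigma$ times the first line to the second proves it for $z'$, because

$$\|x-q\|^2+\sigma\|x-z\|^2=(1+\sigma)\|x-z'\|^2+\text{const}, \tag{12}$$

with a constant independent of $x$. ■

We compare two operators by how far the data of (10) must move in order to remain valid.

**Definition 7** *Let $\kappa:=33^n$. A **configuration** is a tuple $\zeta=(y,\gamma,c_1,\dots,c_\kappa)$ with $y,c_s\in\mathbb R^n$ and $\gamma\in\mathbb R$. Its norm is the largest norm of its entries, and $D(\zeta)$ is the union of the open balls of radius $\gamma$ about the $c_s$. For $\Lambda>0$, let $F_\Lambda(T)$ be the set of configurations of norm at most $\Lambda$ for which (10) holds with $D=D(\zeta)$. Define*

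$$\Delta_\Lambda(T,T'):=\sup\{\operatorname{dist}(\zeta,F_\Lambda(T'))\mid\zeta\in F_\Lambda(T)\}. \tag{13}$$

The set $F_\Lambda(T)$ contains the zero configuration. It is compact because the balls are open. Hence the distances in (13) are attained. Clearly $\Delta_\Lambda(T,T)=0$.

For the rest of the section, let the operators $T_k$ be $\sigma$-sectorial, let $\varepsilon_k\in[0,1]$, and let

$$x^{k+1}=(1-\varepsilon_k)x^k+\varepsilon_kT_k(x^k)+e^k. \tag{14}$$

We work on an interval of indices on which $\|x^k\|\le\Lambda/6$. For $i\le j$ in this interval put

$$M_{i,j}:=\sum_{k=i}^{j-1}\big(\Delta_\Lambda(T_k,T_{k+1})+\|e^k\|\big),\qquad\rho_{i,j}:=\max_{i\le k\le j}\|x^k-x^i\|.$$

The next lemma says that, up to the perturbations, the sequence cannot return close to a point that it has left.

**Lemma 8** *For all $i<j$,*

$$\rho_{i,j}\le100\sigma\big(\|x^j-x^i\|+4M_{i,j}\big). \tag{15}$$

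*If $M_{i,j}<\rho_{i,j}/16$, there is also a point $z$ with $\|z-x^i\|\le\frac52\rho_{i,j}$ and*

$$\|x^k-z\|\le\|x^i-z\|+2M_{i,k}\quad\text{for }i\le k\le j. \tag{16}$$

**Proof.** Write $\rho=\rho_{i,j}$ and $M=M_{i,j}$. If $M\ge\rho/16$ then (15) is trivial, so assume $M<\rho/16$.

Choose a maximal subset of $\{x^i,\dots,x^j\}$ with mutual distances at least $\rho/16$. By a comparison of volumes it has at most $33^n$ elements. List them, with repetitions, as $c_1,\dots,c_\kappa$. Each of $x^i,\dots,x^j$ is within $\rho/16$ of some $c_s$. Apply Lemma 6 to $T_i$ and

$$D=\bigcup_s\mathbb B(c_s,\rho/4)\subseteq\mathbb B(x^i,5\rho/4).$$

This gives $q\in D$ and $z,z'\in\mathbb B(x^i,5\rho/2)$.

Let $y$ be $z$ or $z'$. Since $\rho\le\Lambda/3$, the configuration $\zeta_i=(y,\rho/4,c_1,\dots,c_\kappa)$ belongs to $F_\Lambda(T_i)$. Choose successively $\zeta_{k+1}\in F_\Lambda(T_{k+1})$ with $\|\zeta_{k+1}-\zeta_k\|\le\Delta_\Lambda(T_k,T_{k+1})$, and let $y^k$ be the first entry of $\zeta_k$.

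For $i\le k<j$, the radius of $\zeta_k$ is at least $\rho/4-M>\rho/8$. Each of the points $x^k$ and $x^{k+1}-e^k$ is within $\rho/16+M<\rho/8$ of a center of $\zeta_k$. Both therefore lie in $D(\zeta_k)$, and (10) gives

$$\|x^{k+1}-y^{k+1}\|\le\|x^k-y^k\|+M_{k,k+1}.$$

Summing from $i$ to $k$ and from $k$ to $j$, and using $\|y^k-y\|\le M_{i,k}$, we obtain

$$\|x^j-y\|-2M\le\|x^k-y\|\le\|x^i-y\|+2M_{i,k}\quad\text{for }i\le k\le j. \tag{17}$$

For $y=z$ this proves (16).

By (17), the numbers $\|x^k-y\|$ lie in an interval of length $\delta:=\|x^j-x^i\|+4M$. They are at most $7\rho/2$, so their squares differ by at most $7\rho\delta$. This holds for both $z$ and $z'$. By (12), the numbers $\|x^k-q\|^2$ then differ by at most $7(1+2\sigma)\rho\delta$.

On the other hand, one of the iterates is within $\rho/4$ of $q$. Another is at distance at least $\rho/2$ from $q$, because two of them are $\rho$ apart. Hence $3\rho^2/16\le7(1+2\sigma)\rho\delta$. Since $1+2\sigma\le5\sigma/2$, this implies (15). ■

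Next we show that all later iterates lie, up to the perturbations, in a pointed cone with vertex at the current one. Put

$$H:=1000\sigma,\qquad\eta:=\tfrac14H^{-(n+1)}.$$

**Lemma 9** *For all $i<j$ there is a unit vector $\theta_0$ such that*

$$\langle\theta,x^l-x^i\rangle+\frac4\eta M_{i,l}\ge\frac{\eta}{100\sigma}\|x^{i+1}-x^i\| \tag{18}$$

*for all $\theta\in\mathbb B(\theta_0,\eta)$ and all $l$ with $i<l\le j$.*

**Proof.** Put $u_l=x^l-x^i$. Call an index $l\in\{i+1,\dots,j\}$ *free* if $M_{i,l}<\eta\|u_l\|$, and for free $l$ put $v_l=u_l/\|u_l\|$.

Let $l$ be free. Since $\eta<1/16$, Lemma 8 applied to $i<l$ gives $\rho_{i,l}\le125\sigma\|u_l\|$. It also gives a vector $w_l=z-x^i$ such that $\|w_l\|\le333\sigma\|u_l\|$ and

$$\|u_k-w_l\|\le\|w_l\|+2\eta\|u_k\|\quad\text{for all free }k\le l.$$

Squaring, we find $\langle v_k,w_l\rangle\ge\frac13\|u_k\|-2\eta\|w_l\|$. Thus $g_l:=w_l/(333\sigma\|u_l\|)$ satisfies

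$$\|g_l\|\le1,\qquad\langle v_l,g_l\rangle\ge\frac1{999\sigma}-2\eta,\qquad\langle v_k,g_l\rangle\ge-2\eta\ \text{ for free }k<l. \tag{19}$$

Suppose that there are free indices, and let $v$ be the point of least norm in the convex hull of the $v_l$. By Carathéodory's theorem, $v$ is a convex combination $\sum_{s=1}^{n'}a_sv_{l_s}$ with $l_1<\dots<l_{n'}$ and $n'\le n+1$. Put

$$b_s:=\|v\|+2\eta+\sum_{s'\ge s}a_{s'},\qquad s=1,\dots,n'+1.$$

By (19),

$$\|v\|\ge\langle v,g_{l_s}\rangle\ge\frac{a_s}{999\sigma}-2\eta-\sum_{s'>s}a_{s'}.$$

Hence $a_s\le999\sigma b_{s+1}$, and so $b_s\le Hb_{s+1}$. It follows that $1\le b_1\le H^{n+1}(\|v\|+2\eta)$, that is, $\|v\|\ge2\eta$. Take $\theta_0=v/\|v\|$. The minimality of $v$ gives $\langle\theta_0,v_l\rangle\ge2\eta$ for all free $l$. If no index is free, take any unit vector $\theta_0$.

Now let $\theta\in\mathbb B(\theta_0,\eta)$. If $l$ is free, then $\langle\theta,u_l\rangle\ge\eta\|u_l\|$. If it is not, then

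$$\langle\theta,u_l\rangle\ge-2\|u_l\|\ge\eta\|u_l\|-3M_{i,l}/\eta.$$

In both cases the left-hand side of (18) is at least $\eta(\|u_l\|+4M_{i,l})$. Inequality (18) follows from (15), since $\rho_{i,l}\ge\|x^{i+1}-x^i\|$. ■

**Theorem 10** *Let $T_k$ be $\sigma$-sectorial operators on $\mathbb R^n$, let $\varepsilon_k\in[0,1]$, and let (14) hold. If $\|x^k\|\le\Lambda/6$ for $i\le k\le j$, then*

$$\sum_{k=i}^{j-1}\|x^{k+1}-x^k\|\le K\big(\|x^j-x^i\|+M_{i,j}\big),\qquad K:=(1000\sigma)^{(n+2)^2}. \tag{20}$$

**Proof.** For $\theta\in\mathbb B(0,2)$ and $i\le k\le j$ define

$$\varphi_k(\theta):=\min_{k\le l\le j}\Big(\langle\theta,x^l\rangle+\frac4\eta M_{i,l}\Big).$$

Then $\varphi_{k+1}\ge\varphi_k$ everywhere. By Lemma 9, applied to $k<j$, we have

$$\varphi_{k+1}-\varphi_k\ge\frac\eta{100\sigma}\|x^{k+1}-x^k\|$$

on a ball of radius $\eta$ contained in $\mathbb B(0,2)$. On the other hand, (15) and $1/\eta\ge1600\sigma$ give

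$$\varphi_j-\varphi_i\le4\rho_{i,j}+\frac4\eta M_{i,j}\le\frac5\eta\big(\|x^j-x^i\|+M_{i,j}\big).$$

Averaging over $\mathbb B(0,2)$ and summing over $k$, we obtain

$$\Big(\frac\eta2\Big)^n\frac{\eta}{100\sigma}\sum_{k=i}^{j-1}\|x^{k+1}-x^k\|\le\frac5\eta\big(\|x^j-x^i\|+M_{i,j}\big).$$

Finally, $500\sigma\,2^n\eta^{-(n+2)}=8^{n+1}H^{1+(n+1)(n+2)}\le H^{(n+2)^2}$. ■

## 4 The unperturbed projection method

We return to the MSSFP. Let $T$ be a sweep operator.

**Algorithm 11** ***The sweep algorithm***

**Initialization:** *Choose $x^0\in\mathbb R^n$.*

**Iterative step:** *Choose $\varepsilon_k\in[0,1]$ and set $x^{k+1}=(1-\varepsilon_k)x^k+\varepsilon_kT(x^k)$.*

**Theorem 12** *Let the sets be arbitrary nonempty closed convex sets, and let $K$ be given by (9) and (20). Every sequence generated by Algorithm 11 satisfies (5). If $\operatorname{Fix}T\ne\emptyset$, then*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le2K\operatorname{dist}(x^0,\operatorname{Fix}T). \tag{21}$$

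*If, in addition, $\varepsilon_k=1$ for all $k$, then*

$$\|x^{k+1}-x^k\|\le\frac{2K\operatorname{dist}(x^0,\operatorname{Fix}T)}{k+1}\qquad\text{and}\qquad\|x^{k+1}-x^k\|=o(1/k). \tag{22}$$

**Proof.** Apply Corollary 5 and Theorem 10 with $T_k=T$ and $e^k=0$. Then $M_{i,j}=0$ for every $\Lambda$, which gives (5). If $y\in\operatorname{Fix}T$, nonexpansiveness gives $\|x^j-x^0\|\le2\|x^0-y\|$, and (21) follows. When $\varepsilon_k=1$, the terms of the series (21) are nonincreasing, which yields (22). ■

Thus cyclic projections onto any $t$ closed convex sets in $\mathbb R^n$ satisfy (5) with $K=(4000t^2)^{(n+2)^2}$, whether or not the sets intersect. We make no claim that this constant is of the right order, but it must grow with $n$ (Example 20). A proximal mapping of a proper closed convex function has the form $I-\nabla f$, with $f$ its Moreau envelope, so the same conclusion holds for cycles of such mappings.

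## 5 A perturbed projection method

Let $T$ be a sweep operator. Let $T_k$ be the sweep operator with the same weights and the same matrix, in which $C_i$ and $Q_j$ are replaced by nonempty closed convex sets $C_{i,k}$ and $Q_{j,k}$. This includes $C_0=\Omega$. All these operators are $\sigma$-sectorial with the same $\sigma$.

**Algorithm 13** ***The perturbed sweep algorithm***

**Initialization:** *Choose $x^0\in\mathbb R^n$.*

**Iterative step:** *Choose $\varepsilon_k\in[0,1]$ and set*

$$x^{k+1}=(1-\varepsilon_k)x^k+\varepsilon_kT_k(x^k)+e^k,$$

*where the computational errors satisfy $\sum_k\|e^k\|<\infty$.*

For $T=N$, $e^k=0$ and $\varepsilon_k\in(0,1)$ this is [16, Algorithm 14]. We first show that the hypothesis used there already gives finite length.

**Theorem 14** *If $\operatorname{Fix}T\neq\emptyset$ and $\sum_k\varepsilon_kD_\rho(T_k,T)<\infty$ for every $\rho>0$, then every sequence generated by Algorithm 13 has finite length.*

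**Proof.** For $y\in\operatorname{Fix}T$ we have

$$\|x^{k+1}-y\|\le\|x^k-y\|+\varepsilon_k\|T_k(y)-T(y)\|+\|e^k\|,$$

so the sequence is bounded. It therefore satisfies (14) with the constant operator $T$ and the summable errors $e^k+\varepsilon_k(T_k(x^k)-T(x^k))$. Apply Theorem 10. ■

To remove summability we fix an o-minimal structure on the real field and call its sets and functions *definable*. The reader may take "definable" to mean semialgebraic. There are also o-minimal structures that contain the exponential function, and hence the family (4). We use three standard facts, see [22].

(O1) Sets and functions described by first-order formulas in definable data are definable.

(O2) A definable real function on a half-line $[a,\infty)$ is eventually continuously differentiable and monotone.

(O3) A definable family of nonempty sets has a definable selection.

By (O2), a bounded definable curve on a half-line has finite length from some point on.

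**Definition 15** *A family $\{C(\tau)\}_{\tau\ge1}$ of nonempty closed convex sets is a **tame perturbation** of $C$ if the set $\{(\tau,x)\mid x\in C(\tau)\}$ is definable and $C(\tau)$ Mosco-converges to $C$ as $\tau\to\infty$.*

No rate is required. The only consequence of Mosco-convergence that we use is that $P_{C(\tau)}\to P_C$ pointwise [6, Lemma 4.2]. Examples are (4) and the enlargements $C+\mathbb B(0,1/\tau)$ of a definable closed convex set. Polyhedra with unboundedly many facets do not belong to one definable family and are not covered by this definition.

**Lemma 16** *Let $\{F(\tau)\}_{\tau\ge1}$ be a definable family of nonempty subsets of a ball $Z$ in the space of configurations. There exist $\tau_*$ and an integrable function $W\ge0$ on $[\tau_*,\infty)$ such that*

$$\operatorname{dist}(\zeta,F(\tau'))\le\int_\tau^{\tau'}W\qquad\text{for all }\tau_*\le\tau\le\tau'\text{ and }\zeta\in F(\tau). \tag{23}$$

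**Proof.** The function $\delta(\tau,\zeta):=\operatorname{dist}(\zeta,F(\tau))$, $\zeta\in Z$, is definable, bounded and 1-Lipschitz in $\zeta$. For $\tau>1$ put

$$\psi(\tau,\zeta):=\min\Big\{1,\ \limsup_{s\to0}\frac{|\delta(\tau+s,\zeta)-\delta(\tau,\zeta)|}{|s|}\Big\}.$$

By (O1) and (O3), there is a definable curve $\xi(\tau)\in Z$ with $\psi(\tau,\xi(\tau))\ge\frac12\sup_\zeta\psi(\tau,\zeta)$. Let $g(\tau):=\delta(\tau,\xi(\tau))$. Both $\xi$ and $g$ are bounded and definable. Hence

$$W:=2\big(\|\xi'\|+|g'|\big)$$

is continuous and integrable on some half-line $[\tau_*,\infty)$. Being definable, $W$ is eventually monotone, so it tends to zero. After increasing $\tau_*$ we may assume $W<1$.

The inequality

$$|\delta(\tau+s,\xi(\tau))-\delta(\tau,\xi(\tau))|\le\|\xi(\tau+s)-\xi(\tau)\|+|g(\tau+s)-g(\tau)|$$

gives $\psi(\tau,\xi(\tau))\le W(\tau)/2$. Therefore $\psi(\tau,\zeta)\le W(\tau)<1$ for every $\zeta\in Z$ and $\tau\ge\tau_*$. Thus each function $\delta(\cdot,\zeta)$ is continuous on $[\tau_*,\infty)$, and its Dini derivatives are bounded in absolute value by the continuous function $W$. It follows that $\delta(\tau',\zeta)\le\delta(\tau,\zeta)+\int_\tau^{\tau'}W$. For $\zeta\in F(\tau)$ this is (23). ■

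We can now prove the convergence theorem without summability.

**Theorem 17** *Let $C_i(\tau)$, $i=0,\dots,t$, and $Q_j(\tau)$, $j=1,\dots,r$, be tame perturbations of $C_i$ and $Q_j$. Let $\tau_k\ge1$ be any nondecreasing sequence that tends to infinity. Let $\{x^k\}$ be generated by Algorithm 13 with $C_{i,k}=C_i(\tau_k)$ and $Q_{j,k}=Q_j(\tau_k)$.*

*(i) If $\{x^k\}$ is bounded, then it has finite length and converges. If also $\sum_k\varepsilon_k=\infty$, its limit belongs to $\operatorname{Fix}T$.*

*(ii) The sequence is bounded if $\operatorname{Fix}T$ is nonempty and bounded. It is also bounded if (1) has a solution and all perturbed sets are supersets of the original ones.*

**Proof.** Let $T^\tau$ be the sweep operator built from the sets $C_i(\tau)$ and $Q_j(\tau)$, so that $T_k=T^{\tau_k}$. By (O1), the map $(\tau,x)\mapsto T^\tau(x)$ is definable. The projections converge pointwise and all operators involved are nonexpansive. Hence $T^\tau\to T$ uniformly on bounded sets.

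(i) Choose $\Lambda>6\sup_k\|x^k\|$. By (O1), the family $F(\tau):=F_\Lambda(T^\tau)$ is definable. Take $\tau_*$ and $W$ from Lemma 16, and $k_0$ with $\tau_{k_0}\ge\tau_*$. Since $\tau_k$ is nondecreasing,

$$\sum_{k\ge k_0}\Delta_\Lambda(T_k,T_{k+1})\le\sum_{k\ge k_0}\int_{\tau_k}^{\tau_{k+1}}W\le\int_{\tau_*}^\infty W<\infty.$$

By Theorem 10 the sequence has finite length, and so it converges to some $x^*$. Moreover,

$$\sum_k\varepsilon_k\|T_k(x^k)-x^k\|\le\sum_k\big(\|x^{k+1}-x^k\|+\|e^k\|\big)<\infty,$$

while $T_k(x^k)-x^k\to T(x^*)-x^*$. If $\sum_k\varepsilon_k=\infty$, this limit must be zero.

(ii) We claim that in both cases there is a ball that contains a fixed point of $T^\tau$ for every large $\tau$. In the second case any solution of (1) is fixed by all $T^\tau$.

In the first case, choose $y\in\operatorname{Fix}T$ and $\gamma>0$ such that $\operatorname{Fix}T$ lies in the interior of $\mathbb B(y,\gamma)$. By (8), $\|T(x)-y\|<\gamma$ for all $x\in\mathbb B(y,\gamma)$. By compactness and uniform convergence, $T^\tau$ maps this ball into itself for large $\tau$, and so has a fixed point there. This proves the claim.

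By (O3), there is a bounded definable curve $y(\tau)\in\operatorname{Fix}T^\tau$, defined for large $\tau$. For large $k$,

$$\|x^{k+1}-y(\tau_{k+1})\|\le\|x^k-y(\tau_k)\|+\|e^k\|+\|y(\tau_{k+1})-y(\tau_k)\|.$$

The errors are summable by assumption, and the last terms are summable by (O2). Hence $\{x^k\}$ is bounded. ■

In particular, suppose that the minimizers of (2) over $\Omega$ form a nonempty bounded set. Then, for tame perturbations taken in monotone order and $\sum_k\varepsilon_k=\infty$, the perturbed projection algorithm of [16] converges with finite length to one of these minimizers. Neither feasibility nor uniqueness is needed, and the sets may converge arbitrarily slowly.

## Appendix: Examples on the hypotheses

In all examples $\varepsilon_k=1$ and $e^k=0$.

**Example 18** *Theorem 17(i) needs both the monotone order and boundedness.* In $\mathbb R^2$ let $\Omega=[-1,1]\times\{0\}$ and $C^\theta=\{(u,v)\mid v\ge1+\theta u\}$, with $|\theta|\le1/2$. On $\Omega$, the sweep operator $P_\Omega P_{C^\theta}$ sends $u$ to the point of $[-1,1]$ nearest to

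$$u-\frac{\theta(1+\theta u)}{1+\theta^2}.$$

It moves $u$ by at least $2|\theta|/5$ toward $-\operatorname{sign}\theta$, until that endpoint is reached. Use $\theta=(-1/2)^j$ for $5\cdot2^j$ consecutive steps, $j=1,2,\dots$. The sets Mosco-converge and the limit operator has the bounded fixed point set $\Omega$, yet the iterates visit both endpoints infinitely often.

If instead $\Omega=\mathbb R\times\{0\}$ and $\theta_k=1/(k+2)$, the perturbation is tame and the limit operator has fixed points. A bounded sequence of iterates would eventually satisfy $u_{k+1}\le u_k-2\theta_k/5$, which is impossible. So the iterates are unbounded.

**Example 19** *Sectorial operators cannot be replaced by averaged ones.* Identify $\mathbb R^2$ with $\mathbb C$ and let $T^\tau$ be multiplication by $\tau/(\tau-\mathrm i)$. This is the average of the identity and a rotation, and it depends semialgebraically on $\tau$. It multiplies norms by $(1+\tau^{-2})^{-1/2}$ and turns by $\arctan(1/\tau)$. For $\tau_k=k+1$ and $x^0\ne0$, the cluster points of the iterates fill a circle. For the fixed operator with $\tau=\sqrt k$, we have $\|x^{k+1}-x^k\|\ge\|x^0\|/\sqrt{e(k+1)}$, so the uniform bound in (22) fails as well.

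**Example 20** *The constant in (5) must depend on the dimension.* Let $A=\operatorname{diag}(2^{-1},\dots,2^{-n})$, $Q_1=\{0\}$, $T=I-A^TA$ and $x^0=(1,\dots,1)$. Between steps $4^{i-1}$ and $4^i$, the $i$-th coordinate falls from at least $3/4$ to at most $1/e$. The total length is thus at least $n/3$, while the distance from $x^0$ to the limit is $\sqrt n$. Hence any constant in (5) is at least $\sqrt n/3$.

**Example 21** *Finite length concerns complete sweeps of orthogonal projections.* Let $C_1=\mathbb B((0,1),1)$ and $C_2=\{(u,v)\mid v\le0\}$. Starting from $(1,0)$, the operator $P_{C_2}P_{C_1}$ produces $x^k=((k+1)^{-1/2},0)$, a sequence of length 1. But $\operatorname{dist}(x^k,C_1)\sim1/(2k)$, so the path through the intermediate projections has infinite length. That same path is generated by subgradient projections for the function $\max\{\operatorname{dist}(\cdot,C_1),\operatorname{dist}(\cdot,C_2)\}$. Theorem 12 therefore does not extend to the relaxed CQ-algorithm [16, Algorithm 3].

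## References

[1] H. Attouch, J. Bolte and B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Mathematical Programming* **137** (2013), 91–129.

[2] H. Attouch, A. Cabot and M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, *Transactions of the American Mathematical Society* **370** (2018), 755–790.

[3] C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, *Journal of Approximation Theory* **205** (2016), 133–148.

[4] J.-B. Baillon, P.L. Combettes and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, *Journal of Functional Analysis* **262** (2012), 400–408.

[5] J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel Journal of Mathematics* **26** (1977), 137–150.

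[6] H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review* **38** (1996), 367–426.

[7] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[8] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, *Journal of Convex Analysis* **29** (2022), 119–128.

[9] J.M. Borwein, G. Li and L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM Journal on Optimization* **24** (2014), 498–527.

[10] H. Brézis and F.E. Browder, Nonlinear integral equations and systems of Hammerstein type, *Advances in Mathematics* **18** (1975), 115–147.

[11] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* **18** (2002), 441–453.

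[12] Y. Censor, T. Bortfeld, B. Martin and A. Trofimov, A unified approach for inversion problems in intensity-modulated radiation therapy, *Physics in Medicine and Biology* **51** (2006), 2353–2365.

[13] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numerical Algorithms* **8** (1994), 221–239.

[14] Y. Censor, T. Elfving and G.T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 101–113.

[15] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Problems* **21** (2005), 2071–2084.

[16] Y. Censor, A. Motova and A. Segal, Perturbed projections and subgradient projections for the multiple-sets split feasibility problem, *Journal of Mathematical Analysis and Applications* **327** (2007), 1244–1256.

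[17] Y. Censor and M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review, arXiv:1802.07529, 2018.

[18] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *Journal of Geometric Analysis* **25** (2015), 1211–1239.

[19] A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, *Annales de l'Institut Fourier* **67** (2017), 2201–2223.

[20] C.A. De Bernardi and E. Miglierina, Regularity and stability for a convex feasibility problem, *Set-Valued and Variational Analysis* **30** (2022), 521–542.

[21] B. Delyon and F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, *Bulletin de la Société Mathématique de France* **127** (1999), 25–41.

[22] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Mathematical Journal* **84** (1996), 497–540.

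[23] C.S. Güntürk and N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv preprint, 2019.

[24] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geometriae Dedicata* **38** (1991), 211–227.

[25] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[26] P. Ochs, Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano, *SIAM Journal on Optimization* **29** (2019), 541–570.

[27] H.-K. Xu, A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem, *Inverse Problems* **22** (2006), 2021–2034.

[28] J. Zhao and Q. Yang, Several solution methods for the split feasibility problem, *Inverse Problems* **21** (2005), 1791–1799.
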